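\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{mathpazo}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bn}{\bm{n}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
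\newcommand{\bnu}{\bm{\nu}}
\newcommand{\zero}{\bm{0}}
\newcommand{\xbar}{\overline{\bm{x}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Global Nonminimizing Attraction of Stochastic Subgradient\\
Methods and Its Sharp Noise Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent examples show that the stochastic subgradient method can converge to a nonminimizing point of a semialgebraic function for an open set of linear tilts. They use power-law stepsizes, small bounded noise, and initial points in a small ball tied to the first stepsize. We show that the failure can be global. For an explicit coercive, Lipschitz, semialgebraic function on the plane, a nonminimizing point attracts the iterates for all vanishing nonsummable stepsizes, all tilts and noise sequences of prescribed size, and all initial points outside an arbitrarily small set. That set is attracted too once the first stepsize exceeds an arbitrarily small threshold. We then determine which noise laws allow a nonminimizing point to attract for all stepsizes. A centered law with a density and finite variance does so if and only if the closed convex hull of its support contains no hyperplane. For uniform noise on a ball, the critical ratio of the radius to the Lipschitz constant is an explicit number $\rho_*=0.985\ldots$, and every smaller ratio is realized in dimension three.
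\end{abstract}

\section{Introduction}\label{sec:intro}

In smooth optimization, noise keeps the gradient method away from nonminimizing critical points. Almost every linear tilt of a smooth objective is a Morse function, and the results of \citet{Pemantle1990} and \citet{Benaim1999} then imply that bounded stochastic gradient iterates converge to a local minimizer, under suitable conditions on the stepsizes and the noise. The noise must reach every direction, but it may be as weak as one likes.

For locally Lipschitz semialgebraic functions, \citet{DDKL2020} prove that bounded stochastic subgradient iterates accumulate only at Clarke critical points. Convergence to local minimizers for almost every tilt was proved by \citet{BHS2024} under weak convexity and by \citet{DDJ2026} under subdifferential regularity. The 2023 preprint of the latter paper conjectured that regularity is unnecessary. \citet{Li2026} and, independently, \citet{LiHu2026} disproved the conjecture with planar examples in which the iterates converge to a point that is not even limiting critical.

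Both counterexamples keep the rescaled iterates $\bx_k/\alpha_k$ close to a periodic orbit, and this imposes three restrictions. The initial point must lie in a small ball whose center and radius are proportional to $\alpha_0$. Consecutive stepsizes must be nearly equal. Finally, the noise must be bounded by a small fraction of the Lipschitz constant: the fraction is unspecified in \citet{Li2026}, and the noise radius is $1/200$ in \citet{LiHu2026}. One might therefore hope that a different initial point, another stepsize schedule, or stronger noise would restore convergence to a minimizer.

We remove the first two restrictions and determine exactly how far the third can be relaxed when the stepsizes are arbitrary. Theorem~\ref{thm:main} gives one objective whose nonminimizing origin attracts the whole space, apart from an arbitrarily small set, under every vanishing nonsummable stepsize sequence. If the first stepsize is not too small, there is no exceptional set, and even a run started at a global minimizer converges to the origin. The same objective satisfies the main theorem of \citet{Li2026}; see Remark~\ref{rem:cycle}. Theorem~\ref{thm:ratio} shows that such attraction survives noise of radius $0.985$ times the Lipschitz constant, and it identifies the exact threshold. Theorem~\ref{thm:shape} shows that the noise need not be bounded. It is necessary and sufficient that the noise be bounded on one side in two linearly independent directions.

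Our mechanism does not use a periodic orbit. We place all local minimizers in a convex set $Q$ with a vertex at the origin. We then arrange that, from each point outside $Q$, the entire ray along any perturbed negative gradient misses $Q$. No choice of stepsize can take the iterates into $Q$. Outside $Q$ the objective increases along rays from the origin, so the iterates approach the vertex.

\paragraph{Related work.}
The question we sharpen, and the use of positive homogeneity and scaling, come from \citet{Li2026}. Two of our three objectives are sums of a Euclidean norm and a piecewise affine function, a form used by \citet{LiHu2026}, whose iterates also alternate across a kink. Such zigzagging goes back to \citet{Wolfe1975}. \citet{AO2020} show that it can make a line search method converge to a nonoptimal point regardless of the starting point. Those two examples are convex, so the limit is not critical and the stepsizes are summable. \citet{DD2020} give an example that defeats all nonsummable, square-summable stepsizes, but it is not semialgebraic. On the positive side, \citet[Theorem~3.1 and Remark~3.8]{LiHu2026} prove that, with power-law stepsizes and Gaussian or similar noise of full support, a given point that is not limiting critical is the limit with probability zero. Our converse results cover noise without full support. Their conclusion is of a weaker kind, since they exclude only attraction that holds for all stepsizes.

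\section{Preliminaries and Main Results}\label{sec:results}

\subsection{Preliminaries}

The norm is Euclidean, $\B_r(\bx)$ and $\overline{\B}_r(\bx)$ are the open and closed balls, and $(a)_+:=\max\{a,0\}$. Positive homogeneity is always of degree one. For a locally Lipschitz function $h\colon\R^d\to\R$, we write $\widehat\partial h$, $\partial h$, and $\partial_C h$ for the Fr\'echet, limiting, and Clarke subdifferentials \citep{Clarke1990,RW1998}. We call $\bx$ a \emph{spurious critical point} of $h$ if
\[
 \zero\in\partial_C h(\bx)\qquad\text{and}\qquad \zero\notin\partial h(\bx).
\]
Such a point is not a local minimizer.

Suppose that $h$ is also semialgebraic, and let $\G_h$ be the open set of points near which $h$ is $C^1$. Its complement has dimension less than $d$, hence measure zero. The set of \emph{gradient limits} of $h$ at $\bx$ is
\[
 \partial_B h(\bx):=\Bigl\{\lim_{j\to\infty}\nabla h(\bx_j):\ \bx_j\in\G_h,\ \bx_j\to\bx\Bigr\}.
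\]
It does not change if $\G_h$ is replaced by a dense subset, and $\partial_C h(\bx)=\conv\partial_B h(\bx)$. We also use the descent property of \citet[Section~5]{DDKL2020}: the function $h$ is nonincreasing along every absolutely continuous solution of $\dot\bx\in-\partial_C h(\bx)$.

\subsection{Main results}

Let $f\colon\R^d\to\R$ be globally Lipschitz and semialgebraic, and let $f_{\bv}(\bx):=f(\bx)-\ip{\bv}{\bx}$. A \emph{run} for $f_{\bv}$ is a sequence
\begin{equation}\label{eq:update}
 \bx_{k+1}=\bx_k-\alpha_k(\bg_k-\bv)+\alpha_k\bnu_k,
 \qquad \bg_k\in\partial_C f(\bx_k),\quad \alpha_k>0 .
\end{equation}
It is a \emph{gradient run} if $\bg_k\in\partial_B f(\bx_k)$ for all $k$. Thus, at a kink, a gradient run uses the gradient of one of the adjacent smooth pieces.

A \emph{noise law} is a probability measure on $\R^d$ with a density, mean zero, and finite second moment. In probabilistic statements, the $\bnu_k$ are independent with a common noise law, and $\bg_k=\bg(\bx_k)$ for an arbitrary fixed Borel selection $\bg$ of $\partial_C f$. We call $\bx_0$ \emph{admissible} if $\bg(\bx_0)\in\partial_B f(\bx_0)$. Every point of $\G_f$ is admissible, and every point of $\R^d$ is admissible if $\bg$ selects gradient limits. Since $\bx_k$ has a density for $k\ge1$, the run from an admissible point is almost surely a gradient run.

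\begin{theorem}[Global attraction]\label{thm:main}
For every $d\ge2$ and $r,R,\eta>0$, there exist a globally Lipschitz semialgebraic function $f\colon\R^d\to\R$, a compact convex set $Q$ with $\zero\in Q\subset\B_\eta(\zero)$, and constants $c,C,\kappa>0$ such that the following statements hold for every $\bv\in\B_R(\zero)$.
\begin{enumerate}
\item[(i)] The function $f_{\bv}$ is coercive, and all its Clarke critical points lie in $Q$. The origin is a spurious critical point, with $\dist(\zero,\partial f_{\bv}(\zero))\ge\kappa$.
\item[(ii)] Consider any gradient run with $\|\bnu_k\|\le r$ for all $k$, and suppose that
\begin{equation}\label{eq:start}
 \bx_0\notin Q\qquad\text{or}\qquad\alpha_0\ge\eta .
\end{equation}
Then $\dist(\bx_{k+1},Q)\ge c\alpha_k$ and $\|\bg_k-\bv\|\ge\kappa$ for all $k\ge0$.
\item[(iii)] If, in addition, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $\bx_k\to\zero$. If also $\alpha_{k+1}/\alpha_k\to1$, then $c\alpha_k\le\|\bx_{k+1}\|\le C\alpha_k$ for all large $k$.
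\end{enumerate}
\end{theorem}

The theorem holds path by path, so the stepsizes and perturbations may depend on the iterates in any way. Each of its three qualifications is needed. The tilts must be bounded, because $f_{\bv}$ has no critical point when $\|\bv\|$ exceeds the Lipschitz constant. Some restriction on $\bg_k$ is required, because a noiseless run with $\bg_k=\bv$ can rest at a minimizer. Finally, a condition such as~\eqref{eq:start} is required by Remark~\ref{rem:flow}.

\begin{corollary}\label{cor:global}
Fix $d\ge2$, $r,R>0$, and deterministic stepsizes with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Let the $\bnu_k$ be uniform on $\B_r(\zero)$. There is a globally Lipschitz semialgebraic function $f$ such that, for every $\bv\in\B_R(\zero)$, the function $f_{\bv}$ is coercive, the origin is a spurious critical point of $f_{\bv}$, and
\[
 \mathbb P\{\bx_k\to\zero\}=1\qquad\text{for every admissible }\bx_0\in\R^d .
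\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta=\alpha_0$.
\end{proof}

With stepsizes of order $k^{-\gamma}$, $\gamma\in(\frac12,1)$, this is the setting of \citet{DDJ2026}. For a ball of tilts, the method therefore reaches a local minimizer with probability zero under every initial distribution with a density.

We next ask how much noise such attraction can withstand. A \emph{Robbins--Monro sequence} is a deterministic positive sequence with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Given an objective $h$ and a noise law $\mu$, we call $\xbar$ a \emph{stepsize-free attractor} if there are a selection, an initial point $\bx_0$, and a number $\overline\alpha>0$ such that the run for $h$ from $\bx_0$ converges to $\xbar$ almost surely for every Robbins--Monro sequence bounded by $\overline\alpha$. Only one initial point is required.

For $\rho\in(0,1)$ and $\tau\ge1$, define
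\begin{equation}\label{eq:I}
 s_\rho(\tau):=\Bigl(\frac\rho\tau-\sqrt{1-\rho^2}\,\sqrt{1-\tau^{-2}}\Bigr)_+,
 \qquad I(\rho):=\int_1^\infty s_\rho(\tau)\,\mathrm d\tau .
\end{equation}
The integrand is positive exactly for $\tau<(1-\rho^2)^{-1/2}$, where it increases strictly with $\rho$. Integration gives
\[
 I(\rho)=\sqrt{1-\rho^2}\,\arcsin\rho-\rho-\frac\rho2\log(1-\rho^2).
\]
Hence $I$ increases continuously from $0$ to $\infty$. Let $\rho_*$ be the unique solution of $I(\rho_*)=1$. Since $I(0.985)<0.99$ and $I(0.986)>1.01$, we have $0.985<\rho_*<0.986$.

\begin{theorem}[The critical noise level]\label{thm:ratio}
Let $r,L>0$.
\begin{enumerate}
\item[(i)] Suppose that $r<\rho_*L$. For every $\eta>0$, there exist a semialgebraic function $f\colon\R^3\to\R$, a compact convex set $Q\subset\B_\eta(\zero)$, and an open set $V\ni\zero$ with the following properties. For every $\bv\in V$, the function $f_{\bv}$ is coercive and $L$-Lipschitz, and the origin is a spurious critical point. Moreover, $\bx_k\to\zero$ almost surely for every noise law supported in $\overline{\B}_r(\zero)$, every Robbins--Monro sequence, and every admissible $\bx_0$, provided that~\eqref{eq:start} holds.
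\item[(ii)] Suppose that $r\ge\rho_*L$, and let the noise be uniform on $\B_r(\zero)$. Then, in every dimension, each stepsize-free attractor of an $L$-Lipschitz semialgebraic function is a local minimizer.
\end{enumerate}
\end{theorem}

When the Lipschitz constant is not prescribed, only the shape of the support matters.

\begin{theorem}[The noise laws that allow attraction]\label{thm:shape}
For a noise law $\mu$ on $\R^d$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The closed convex hull of $\supp\mu$ contains no hyperplane.
\item[(b)] For every $R>0$, there exist a globally Lipschitz semialgebraic function $f$ and an open half-space $U$ such that, for every $\bv\in\B_R(\zero)$, the function $f_{\bv}$ is coercive, the origin is a spurious critical point, and $\bx_k\to\zero$ almost surely for every admissible $\bx_0\in U$ and every Robbins--Monro sequence.
\item[(c)] Some globally Lipschitz semialgebraic function has a stepsize-free attractor that is not a local minimizer.
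\end{enumerate}
\end{theorem}

For example, (a) holds if two coordinates of the noise are centered exponential or centered lognormal variables, even when all the other coordinates are Gaussian.

\paragraph{Proof overview.}
The argument has three parts.
\begin{enumerate}
\item[(i)] \emph{A criterion.} Section~\ref{sec:barrier} gives two conditions on the gradients outside a convex set $Q$. One keeps the iterates out of $Q$, and the other drives them to the origin. Neither involves the stepsize.
\item[(ii)] \emph{Three constructions.} Section~\ref{sec:examples} verifies these conditions for one objective per theorem. For Theorem~\ref{thm:ratio}, the set $Q$ is a thin spindle. Fine corrugations make the gradient point around the spindle without raising the function, and a low ridge supplies the outward component that is still needed.
\item[(iii)] \emph{The converses.} Section~\ref{sec:converse} shows that a stepsize-free attractor minimizes the objective over all points that the iterates can reach. Shielding a ball of radius $w$ from noise of radius $\rho L$ requires a ridge of height $I(\rho)Lw$, whereas the objective can fall by at most $Lw$ from the ridge to the center. This comparison gives $\rho_*$.
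\end{enumerate}

\section{A Barrier Criterion}\label{sec:barrier}

Let $F\colon\R^d\to\R$ be $L$-Lipschitz and semialgebraic, and let $\N\subseteq\R^d$ contain $\zero$. A closed convex set $Q\ne\R^d$ with $\zero\in Q$ is a \emph{barrier for $(F,\N)$ with margin $b>0$} if, for every $\bx\notin Q$ and every $\bg\in\partial_B F(\bx)$,
\begin{equation}\label{eq:B1}
 \ip{\bg}{\bx}\ge2b\|\bx\|,
\end{equation}
and there is a unit vector $\bn$ such that
\begin{equation}\label{eq:B2}
 \ip{\bn}{\bx-\bq}\ge0\quad\text{for all }\bq\in Q,
 \qquad
 \ip{\bn}{\bnu-\bg}\ge2b\quad\text{for all }\bnu\in\N .
\end{equation}
Both conditions pass to limits, by compactness of the unit sphere. It is therefore enough to check them for $\bg=\nabla F(\bx)$ on a dense subset of $\G_F\setminus Q$.

\begin{proposition}\label{prop:barrier}
Let $Q$ be a barrier for $(F,\N)$ with margin $b$, and let $\|\bv\|\le b$. Consider a gradient run for $F_{\bv}$ with $\bx_0\notin Q$ and $\bnu_k\in\N$ for all $k$.
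\begin{enumerate}
\item[(i)] We have $\dist(\bx_{k+1},Q)\ge b\alpha_k$ for all $k\ge0$.
\item[(ii)] If $\|\bnu_k\|\le b/2$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$, then $\bx_k\to\zero$. If also $\alpha_{k+1}/\alpha_k\to1$, then $\|\bx_{k+1}\|\le B\alpha_k$ for all large $k$, where $B$ depends only on $L$ and $b$.
\item[(iii)] If the $\bnu_k$ follow a noise law and $(\alpha_k)$ is a Robbins--Monro sequence, then $\bx_k\to\zero$ almost surely.
\end{enumerate}
Moreover, $\zero\in\partial_C F_{\bv}(\zero)$, and $F_{\bv}$ has no Clarke critical point outside $Q$.
\end{proposition}

\begin{proof}
\emph{(i)} Suppose that $\bx_k\notin Q$, and take $\bn$ from~\eqref{eq:B2}. For every $\bq\in Q$,
\[
 \ip{\bn}{\bx_{k+1}-\bq}=\ip{\bn}{\bx_k-\bq}+\alpha_k\ip{\bn}{\bnu_k-\bg_k+\bv}\ge b\alpha_k .
\]
The claim follows by induction. In particular, \eqref{eq:B1} applies at every iterate.

\emph{(ii)} Put $G:=L+2b$ and $B:=G+2G^2/b$. By~\eqref{eq:B1},
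\[
 \|\bx_{k+1}\|^2\le\|\bx_k\|^2-b\alpha_k\|\bx_k\|+G^2\alpha_k^2 .
\]
If $\|\bx_k\|\ge2G^2\alpha_k/b$, the right side is at most $(\|\bx_k\|-b\alpha_k/4)^2$, and $\|\bx_k\|\ge b\alpha_k/4$. Otherwise, $\|\bx_{k+1}\|\le\|\bx_k\|+G\alpha_k\le B\alpha_k$. Thus
\begin{equation}\label{eq:max}
 \|\bx_{k+1}\|\le\max\{\|\bx_k\|-b\alpha_k/4,\ B\alpha_k\}.
\end{equation}
Since $\sum_k\alpha_k=\infty$, there are infinitely many $j$ with $\|\bx_{j+1}\|\le B\alpha_j$. For any such $j$, inequality~\eqref{eq:max} gives $\|\bx_k\|\le B\sup_{i\ge j}\alpha_i$ for all $k>j$. Hence $\bx_k\to\zero$. If $\alpha_{k+1}/\alpha_k\to1$, take such a $j$ so large that $B\alpha_{k-1}\le(B+b/4)\alpha_k$ for $k>j$. Induction in~\eqref{eq:max} then gives $\|\bx_{k+1}\|\le B\alpha_k$ for all $k\ge j$.

\emph{(iii)} Let $\sigma^2:=\mathbb E\|\bnu_0\|^2$. By~\eqref{eq:B1},
\[
 \mathbb E\bigl[\|\bx_{k+1}\|^2\mid\bnu_0,\dots,\bnu_{k-1}\bigr]
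 \le\|\bx_k\|^2-2b\alpha_k\|\bx_k\|+\bigl((L+b)^2+\sigma^2\bigr)\alpha_k^2 .
\]
The last term is summable. By the almost-supermartingale theorem of \citet{RS1971}, almost surely $\|\bx_k\|$ converges and $\sum_k\alpha_k\|\bx_k\|<\infty$. The limit is therefore zero.

For the final assertions, take a noiseless gradient run with $\bx_0\notin Q$ and $\alpha_k=1/(k+1)$. It converges to $\zero$ by~(ii). If $\zero\notin\partial_C F_{\bv}(\zero)$, then separation and upper semicontinuity give a vector $\be$ with $\ip{\be}{\bg_k-\bv}\ge1$ for all large $k$. This forces $\ip{\be}{\bx_k}\to-\infty$, a contradiction. Finally, \eqref{eq:B1} extends by convexity to all $\bg\in\partial_C F(\bx)$, so $\bv\notin\partial_C F(\bx)$ for $\bx\notin Q$.
\end{proof}

The next lemma will show that the origin is spurious in each example.

\begin{lemma}\label{lem:spurious}
Suppose that $F$ agrees near $\zero$ with a Lipschitz, positively homogeneous function $F^0$. Assume that $F^0$ takes a negative value and has no Clarke critical point $\bu\ne\zero$ with $F^0(\bu)=0$. Then $\dist(\zero,\partial F(\zero))>0$.
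\end{lemma}

\begin{proof}
The set $\partial F(\zero)$ is closed, so it suffices to exclude a sequence $\bg_j\in\widehat\partial F^0(\bx_j)$ with $\bg_j\to\zero$. If $\bx_j=\zero$, homogeneity gives $F^0\ge\ip{\bg_j}{\cdot}$ everywhere. Since $F^0$ takes a negative value, this happens only finitely often. We may thus assume that $\bu_j:=\bx_j/\|\bx_j\|\to\bu$. By homogeneity, $\bg_j\in\widehat\partial F^0(\bu_j)$, and testing in the directions $\pm\bu_j$ gives $\ip{\bg_j}{\bu_j}=F^0(\bu_j)$. In the limit, $F^0(\bu)=0$ and $\zero\in\partial_C F^0(\bu)$, contrary to the assumption.
\end{proof}

We build each example at unit scale and then set
\begin{equation}\label{eq:scale}
 f(\bx):=M\lambda F(\bx/\lambda),\qquad M,\lambda>0 .
\end{equation}
This multiplies all subdifferentials at the origin by $M$. If $(\bx_k)$ is a gradient run for $f$ with data $(\alpha_k,\bv,\bnu_k)$, then $(\bx_k/\lambda)$ is a gradient run for $F$ with data $(M\alpha_k/\lambda,\bv/M,\bnu_k/M)$.

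\section{Semialgebraic counterexamples}\label{sec:examples}

Throughout this section, we write $\bx=(\bz,y)\in\R^{d-1}\times\R$, $t:=\|\bz\|$, and $\bu:=\bz/t$ when $t>0$.

\subsection{Global attraction}\label{sec:global}

Define
\[
 h(\bx):=5\|\bx\|+
 \begin{cases}
 4y-2t,& y\ge t,\\
 2y,& |y|\le t,\\
 4y+2t,& y\le -t,
 \end{cases}
\]
and
\[
 F(\bx):=h(\bx)-10\bigl(1-|y-1|-50t\bigr)_+,
 \qquad Q_0:=\{\bx:50t+|y-1|\le1\}.
\]
The function $h$ is positively homogeneous and $10$-Lipschitz, and $h(\bx)\ge\|\bx\|$. On each sphere about the origin, it decreases as one moves away from the positive $y$-axis. The function $F$ is Lipschitz and semialgebraic. It differs from $h$ only in $Q_0$, a thin double cone of diameter $2$ around that axis.

\begin{proposition}\label{prop:global}
The set $Q_0$ is a barrier for $(F,\overline{\B}_{1/8}(\zero))$ with margin $1/4$. Every gradient limit of $F$ has norm at least $1$, and $\kappa_0:=\dist(\zero,\partial F(\zero))>0$.
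\end{proposition}

\begin{proof}
Let $\bx\notin Q_0$ satisfy $t>0$ and $|y|\ne t$, and put $\bg:=\nabla F(\bx)=\nabla h(\bx)$. Euler's identity gives $\ip{\bg}{\bx}=h(\bx)\ge\|\bx\|$, which proves~\eqref{eq:B1}.

Write $(t,y)=\|\bx\|(\sin\theta,\cos\theta)$ with $\theta\in(0,\pi)$, and let $\bn(\theta'):=(\cos\theta'\,\bu,-\sin\theta')$. Then
\begin{equation}\label{eq:angle}
 \ip{\bn(\theta')}{\bx}=\|\bx\|\sin(\theta-\theta').
\end{equation}
In particular, the term $5\|\bx\|$ does not contribute to $\ip{\bn(\theta)}{\bg}$. Hence
\[
 -\ip{\bn(\theta)}{\bg}=
 \begin{cases}
 2|\cos\theta|+4\sin\theta,&|y|>t,\\
 2\sin\theta,&|y|<t,
 \end{cases}
\]
which is at least $\sqrt2$ in both cases.

Let $\varphi:=\arctan(1/50)$. We find $\theta'$ with $|\theta'-\theta|\le2\varphi$ such that $\bn(\theta')$ satisfies the first inequality in~\eqref{eq:B2}. Let $\bq=(\bz',y')\in Q_0$, so that $50\|\bz'\|\le\min\{y',2-y'\}$.

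If $\theta\ge\varphi$, take $\theta':=\min\{\theta,\pi-\varphi\}$. Then $\ip{\bn(\theta')}{\bx}\ge0$ by~\eqref{eq:angle}. Since $\theta'\in[\varphi,\pi-\varphi]$, we also have
\[
 \ip{\bn(\theta')}{\bq}\le y'\bigl(|\cos\theta'|\tan\varphi-\sin\theta'\bigr)\le0 .
\]
If $\theta<\varphi$, then $50t<y$, so $\bx\notin Q_0$ forces $50t+y>2$. Take $\theta':=-\varphi$. The vector $\bn(\theta')$ is a positive multiple of $(50\bu,1)$, and $\ip{(50\bu,1)}{\bx}>2\ge\ip{(50\bu,1)}{\bq}$.

In both cases, $\|\bn(\theta')-\bn(\theta)\|\le2\varphi\le1/25$. Therefore $-\ip{\bn(\theta')}{\bg}\ge\sqrt2-10/25>1$. This proves~\eqref{eq:B2} and shows that $\|\bg\|\ge1$. At smooth points in the interior of $Q_0$, the correction term has a gradient of norm at least $500$, so $\|\nabla F\|\ge490$. All gradient limits thus have norm at least $1$.

Near the origin, $F$ agrees with $F^0:=h-10(y-50t)_+$, and $F^0(\zero,1)=-1$. Every nonzero zero of $F^0$ lies in the open set $\{y>50t\}$. On this set, the last coordinate of every Clarke subgradient is at most $5+4-10=-1$. Lemma~\ref{lem:spurious} gives $\kappa_0>0$.
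\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $M\ge1$ with $r/M\le1/8$ and $R/M\le\min\{1/4,\kappa_0/2\}$. Let $\lambda:=\eta/8$, define $f$ by~\eqref{eq:scale}, and set
\[
 Q:=\lambda Q_0,\qquad c:=M/4,\qquad C:=MB,\qquad \kappa:=\tfrac M2\min\{1,\kappa_0\},
\]
where $B$ is the constant of Proposition~\ref{prop:barrier} for $F$. Outside $Q$ we have $f_{\bv}(\bx)\ge\frac34M\|\bx\|$, so $f_{\bv}$ is coercive. Also, $\dist(\zero,\partial f_{\bv}(\zero))\ge M\kappa_0-R\ge\kappa$ and $\|\bg_k-\bv\|\ge M-R\ge\kappa$. Propositions~\ref{prop:barrier} and~\ref{prop:global} give the rest of~(i). They also give~(ii) and~(iii) when $\bx_0\notin Q$.

Suppose now that $\bx_0\in Q$ and $\alpha_0\ge\eta$. Since $\|\bg_0-\bv-\bnu_0\|\ge M/2$ and $Q$ has diameter $\eta/4$,
\[
 \dist(\bx_1,Q)\ge\frac{M\alpha_0}2-\frac\eta4\ge c\alpha_0 .
\]
The previous case then applies to the run started at $\bx_1$.
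\end{proof}

\begin{remark}\label{rem:cycle}
For $d=2$ and $M$ large enough, the same $f$ satisfies all conclusions of \citet[Theorem~2.1]{Li2026}, with $V=\B_R(\zero)$. It remains to find, for $\alpha_k=(K+k)^{-\gamma}$ with $\gamma\in(\frac12,1]$, an open set of initial points from which every run visits only smooth points and has $\|\bx_k\|/\alpha_k$ uniformly bounded above and below. We use the argument of \citet[Proposition~3.1]{Li2026}.

The function $h$ is $C^\infty$ near $\bp_\pm:=(\pm\frac52,-\frac{10}3)$, and $\nabla h(\bp_\pm)=(\pm5,0)$. Hence $\mathcal T(\bx):=\bx-\nabla h(\bx)$ exchanges $\bp_+$ and $\bp_-$. The symmetric matrix $D\mathcal T(\bp_\pm)$ has eigenvalue $1$ along $\bp_\pm$ and $-\frac15$ in the orthogonal direction. Since $\bp_+$ and $\bp_-$ are not parallel, $\|D(\mathcal T^2)(\bp_+)\|<1$. Thus $\mathcal T^2$ maps a small closed ball around $\bp_+$ into its interior. The points $\bm\zeta_k:=\bx_k/(M\alpha_k)$ obey
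\[
 \bm\zeta_{k+1}=\frac{\alpha_k}{\alpha_{k+1}}\Bigl(\mathcal T(\bm\zeta_k)+\frac{\bv+\bnu_k}M\Bigr)
\]
while they stay near $\bp_\pm$. For large $M$ and $K$, this is a uniformly small perturbation of $\mathcal T$. If $\bm\zeta_0$ lies in the ball, then so do all even iterates, and all odd iterates stay near $\bp_-$.
\end{remark}

\subsection{Noise close to the Lipschitz constant}\label{sec:ratio}

We now work in $\R^3$, so $\bz\in\R^2$. Suppose that the cross-section of the barrier is a disk of radius $w$, and consider a point at distance $\tau w$ from its center. We will make the negative gradient there close to $s(\tau)\bu+m(\tau)\bu^\perp$, where $\bu^\perp$ is a unit vector orthogonal to $\bu$. Only the radial part $s$ adds height to the function, so we keep its integral small.

\begin{lemma}\label{lem:profile}
Let $0<\rho<\rho_*$. There exist $\rho'\in(\rho,1)$, $T>1$, and continuous piecewise affine functions $s,m\colon[1,\infty)\to[0,1]$ such that $(s,m)=(1,0)$ at $\tau=1$, $(s,m)=(0,1)$ on $[T,\infty)$, and
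\begin{equation}\label{eq:profile}
 s^2+m^2\le1,\qquad
 \frac{s(\tau)}\tau+m(\tau)\sqrt{1-\tau^{-2}}\ge\rho',\qquad
 \int_1^\infty s(\tau)\,\mathrm d\tau<1 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\rho<\rho'<\rho_1<\rho_*$. Put $\beta:=\arcsin\rho_1$, $T:=1/\cos\beta$, $\vartheta(\tau):=\arccos(1/\tau)$, and
\[
 \omega_j(\tau):=\min\bigl\{\tfrac\pi2,\ \vartheta(\tau)+\tfrac\pi2-\beta,\ j(\tau-1)\bigr\}.
\]
The first two entries are at least $\vartheta(\tau)$, and the third can be the minimum only when $\tau\le1+\pi/(2j)$. For large $j$, we therefore have $|\omega_j-\vartheta|\le\frac\pi2-\beta$ everywhere and $\omega_j=\frac\pi2$ on $[T,\infty)$. It follows that
\[
 \frac{\cos\omega_j}\tau+\sqrt{1-\tau^{-2}}\,\sin\omega_j=\cos(\omega_j-\vartheta)\ge\rho_1 .
\]
For $\tau>1$, we have $\cos\omega_j\to(\sin(\beta-\vartheta))_+=s_{\rho_1}$. Hence $\int_1^\infty\cos\omega_j\to I(\rho_1)<1$. Fix a large $j$, and let $(s,m)$ interpolate $(\cos\omega_j,\sin\omega_j)$ linearly on a fine grid of $[1,T]$, with $(s,m)=(0,1)$ beyond $T$. The first inequality in~\eqref{eq:profile} holds by convexity of the unit disk. The other two hold by uniform convergence of the interpolants.
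\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(i)]
Apply Lemma~\ref{lem:profile} with $\rho:=r/L$. Extend the profiles by $(s,m):=(-1,0)$ on $[0,1)$ and $(s,m):=(0,1)$ at $\tau=\infty$. Set
\[
 H(\tau):=\int_\tau^\infty s,\qquad \Delta:=1-\int_1^\infty s\in(0,1).
\]
Then $H(\tau)=\tau-\Delta$ on $[0,1]$, $H\ge0$ on $[1,\infty)$, $H=0$ on $[T,\infty)$, and $|H|\le1$.

\emph{The cross-section.}
Let $\psi(\bz)$ be the distance from $\bz$ to the union of $N$ equally spaced lines through the origin of $\R^2$, and let $\chi:=\pi/(2N)$. Then $0\le\psi\le\chi t$. Off finitely many lines, $\psi$ is smooth and $\|\nabla\psi+\bu^\perp\|\le\chi$ for one of the two unit vectors $\bu^\perp$ orthogonal to $\bu$. We fix this choice of $\bu^\perp$. For $w\ge0$, put $\tau:=t/w$, with $\tau:=\infty$ if $w=0$, and define
\[
 \Phi(\bz,w):=wH(\tau)+m(\tau)\psi(\bz).
\]
The function $\Phi$ is semialgebraic and positively homogeneous in $(\bz,w)$. It is continuous, because $\Phi=\psi$ for $\tau\ge T$ and $|\Phi|\le w+t$. At its smooth points with $w>0$,
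\[
 \nabla_{\bz}\Phi=-s(\tau)\bu+m(\tau)\nabla\psi+m'(\tau)\frac\psi w\,\bu,
 \qquad
 \partial_w\Phi=H(\tau)+\tau s(\tau)-\tau m'(\tau)\frac\psi w .
\]
Here $\psi/w\le\chi\tau$, and $s=m'=0$ beyond $T$. Hence there is $A\ge1$, independent of $N$, with
\begin{equation}\label{eq:Phi}
 \|\nabla_{\bz}\Phi+s(\tau)\bu+m(\tau)\bu^\perp\|\le A\chi,\qquad|\partial_w\Phi|\le A .
\end{equation}

\emph{The objective.}
Fix an integer $\ell\ge8A/\Delta$ and let $Y:=2^\ell$. For $\varepsilon>0$, define
\[
 w(y):=\varepsilon\min\{y,\ 2y-y^{1+1/\ell}\}\quad\text{on }[0,Y],
 \qquad w(y):=0\quad\text{elsewhere}.
\]
This function is $\varepsilon$-Lipschitz on $\R$ and concave on $[0,Y]$, and it equals $\varepsilon y$ on $[0,1]$. On $(1,Y)$ we have $w-yw'=\varepsilon y^{1+1/\ell}/\ell$. Thus, wherever $w$ is differentiable,
\begin{equation}\label{eq:width}
 0\le w(y)-yw'(y)\le2\varepsilon|y|/\ell .
\end{equation}
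Define
\[
 F(\bx):=\Phi(\bz,w(y))+\frac{\varepsilon\Delta}2\|\bx\|,
 \qquad Q_0:=\{\bx:0\le y\le Y,\ t\le w(y)\}.
\]
The set $Q_0$ is compact and convex, and $F(\bx)\ge\frac{\varepsilon\Delta}2\|\bx\|$ whenever $t\ge w(y)$. Let $\xi:=A\chi+(A+1)\varepsilon$. By~\eqref{eq:Phi}, off a semialgebraic set of dimension at most two, $F$ is smooth and
\begin{equation}\label{eq:gradF}
 \bigl\|\nabla F(\bx)+\bigl(s(\tau)\bu+m(\tau)\bu^\perp,\,0\bigr)\bigr\|\le\xi .
\end{equation}
Together with~\eqref{eq:profile}, this gives $\rho'-\xi\le\|\nabla F\|\le1+\xi$ there. Almost every segment meets the exceptional set in finitely many points, so the continuous function $F$ is $(1+\xi)$-Lipschitz. Since $\rho'>\rho$, we can choose $N$ large and $\varepsilon$ small so that
\begin{equation}\label{eq:choice}
 \frac{\rho'}{\sqrt{1+\varepsilon^2}}-\xi\ge r_0+2\xi,
 \qquad\text{where } r_0:=\rho(1+2\xi).
\end{equation}

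\emph{The barrier.}
We claim that $Q_0$ is a barrier for $(F,\overline{\B}_{r_0}(\zero))$ with margin $b:=\varepsilon\Delta/8\le\xi$. Let $\bx\notin Q_0$ lie off the exceptional set, with $y\notin\{0,1,Y\}$. Then $\tau\in(1,\infty]$. Euler's identity for $\Phi$, together with~\eqref{eq:Phi} and~\eqref{eq:width}, gives
\[
 \ip{\nabla F(\bx)}{\bx}=F(\bx)-(w-yw')\,\partial_w\Phi
 \ge\Bigl(\frac{\varepsilon\Delta}2-\frac{2A\varepsilon}\ell\Bigr)\|\bx\|\ge2b\|\bx\| .
\]
This is~\eqref{eq:B1}. To verify~\eqref{eq:B2}, consider the unit vector
\[
 \be:=\tau^{-1}\bu+\sqrt{1-\tau^{-2}}\,\bu^\perp,
\]
which satisfies $\ip{\be}{\bz}=w(y)$. Let $p:=w'(y)$ if $0<y<Y$, $p:=\varepsilon$ if $y<0$, and $p:=-\varepsilon$ if $y>Y$. In each case, $w(y')\le w(y)+p(y'-y)$ for all $y'\in[0,Y]$. Hence every $\bq=(\bz',y')\in Q_0$ satisfies
\[
 \ip{(\be,-p)}{\bx-\bq}\ge w(y)-w(y')+p(y'-y)\ge0 .
\]
For $\bn:=(\be,-p)/\sqrt{1+p^2}$, inequalities~\eqref{eq:profile}, \eqref{eq:gradF}, and~\eqref{eq:choice} give $-\ip{\bn}{\nabla F(\bx)}\ge r_0+2b$. The claim follows.

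\emph{The origin.}
Near $\zero$, the function $F$ agrees with the homogeneous function $F^0$ obtained by replacing $w(y)$ with $\varepsilon(y)_+$. On the positive $y$-axis, $F^0=-\frac{\varepsilon\Delta}2y<0$. Every nonzero zero of $F^0$ therefore satisfies $0<t<\varepsilon y$. In this region, $F^0=t-\varepsilon\Delta y+\frac{\varepsilon\Delta}2\|\bx\|$ is smooth, with derivative at least $1$ in the direction $(\bu,0)$. By Lemma~\ref{lem:spurious}, $\kappa_0:=\dist(\zero,\partial F(\zero))>0$.

\emph{Scaling.}
Define $f$ by~\eqref{eq:scale} with $M:=L/(1+2\xi)$, so that $Mr_0=r$. Let $Q:=\lambda Q_0$, and let $V$ be the open ball of radius $M\min\{b,\kappa_0\}$ about $\zero$. For $\bv\in V$, the function $f_{\bv}$ is $L$-Lipschitz and coercive, and $\zero\notin\partial f_{\bv}(\zero)$. Proposition~\ref{prop:barrier} shows that the origin is Clarke critical and that $\bx_k\to\zero$ almost surely from every admissible $\bx_0\notin Q$.

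By~\eqref{eq:choice}, the first step from any admissible point has length at least $M\xi\alpha_0$. Choose $\lambda$ so small that the diameter of $Q$ is less than $\eta\min\{1,M\xi\}$. Then $Q\subset\B_\eta(\zero)$. If $\bx_0\in Q$ and $\alpha_0\ge\eta$, we get $\bx_1\in\G_f\setminus Q$ almost surely, and we conclude by conditioning on $\bx_1$.
\end{proof}

\subsection{Unbounded noise}\label{sec:unbounded}

Let $\mathcal K$ be the closed convex hull of $\supp\mu$. It contains the mean $\zero$, and it is the intersection of the closed half-spaces that contain it. Consider the vectors $\bm a$ for which $\ip{\bm a}{\cdot}$ is bounded above on $\mathcal K$. If they are all multiples of one unit vector $\be$, then $\mathcal K\supseteq\be^\perp$. Conversely, if $\mathcal K$ contains a hyperplane, then they are all normal to it. Thus condition~(a) of Theorem~\ref{thm:shape} holds exactly when there are two linearly independent such vectors. If it fails, then $\mathcal K$ contains a hyperplane through the origin.

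\begin{proof}[Proof of Theorem~\ref{thm:shape}, (a)$\Rightarrow$(b)$\Rightarrow$(c)]
Take two linearly independent unit vectors $\bm a_1,\bm a_2$ as above. Choose orthonormal coordinates whose first axis points along $\bm a_1-\bm a_2$ and whose last axis points along $\bm a_1+\bm a_2$. Then there are $r,\delta>0$ such that
\[
 \nu_d+\delta|\nu_1|\le r\qquad\text{for all }\bnu\in\supp\mu .
\]
The inequality persists when $\delta$ decreases, so we assume that $\delta\le1/16$. Define
\[
 h(\bx):=4\|\bx\|+\frac2\delta|z_1|+3y,
 \qquad F(\bx):=h(\bx)-8\bigl(1-|y-1|-t\bigr)_+,
\]
and let
\[
 Q:=\{\bx:y\ge\delta|z_1|\},\qquad \N:=\{\bnu:\nu_d+\delta|\nu_1|\le\tfrac14\}.
\]
The correction term has compact support in $\{y\ge t\}\subset Q$. We claim that $Q$ is a barrier for $(F,\N)$ with margin $1/16$. Condition~\eqref{eq:B1} follows from Euler's identity and $h(\bx)\ge\|\bx\|$.

For~\eqref{eq:B2}, by density and symmetry it suffices to treat $\bx\notin Q$ with $z_1>0$. The vectors $\bn_\pm:=(\pm\delta,0,\dots,0,-1)$ satisfy $\ip{\bn_\pm}{\bq}\le0$ on $Q$ and $\ip{\bn_\pm}{\bnu}\ge-\frac14$ on $\N$. Moreover,
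\[
 -\ip{\bn_\pm}{\nabla h(\bx)}=3\mp2-\frac{4\ip{\bn_\pm}{\bx}}{\|\bx\|}.
\]
If $|y|\le\delta z_1$, then $0\le\ip{\bn_+}{\bx}\le2\delta\|\bx\|$, and the displayed quantity for $\bn_+$ is at least $1-8\delta\ge\frac12$. If $y<-\delta z_1$, then $0\le\ip{\bn_-}{\bx}\le\|\bx\|$, and the quantity for $\bn_-$ is at least $1$. Since $\|\bn_\pm\|\le2$, normalizing the chosen vector proves~\eqref{eq:B2}.

Near $\zero$, the function $F$ agrees with $F^0:=h-8(y-t)_+$, and $F^0(\zero,1)=-1$. The nonzero zeros of $F^0$ lie in $\{y>t\}$, where every Clarke subgradient has last coordinate at most $-1$. Lemma~\ref{lem:spurious} gives $\kappa_0:=\dist(\zero,\partial F(\zero))>0$.

Let $f:=MF$, where $M\ge4r$ and $R/M\le\min\{1/16,\kappa_0\}$. Then $\supp\mu\subseteq M\N$, and each $f_{\bv}$ with $\|\bv\|<R$ is coercive with $\zero\notin\partial f_{\bv}(\zero)$. The half-space $U:=\{y<0\}$ is disjoint from $Q$, so Proposition~\ref{prop:barrier} gives~(b). Finally, (b) implies~(c) on taking $\bv=\zero$ and $\bx_0\in U\cap\G_f$.
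\end{proof}

\section{Sharpness of the noise conditions}\label{sec:converse}

In this section, $h\colon\R^d\to\R$ is $L$-Lipschitz and semialgebraic, $\mu$ is a noise law, and $\xbar$ is a stepsize-free attractor with initial point $\bx_0$ and stepsize bound $\overline\alpha$.

\subsection{The reachable set}

The following lemma is in the spirit of the attainability arguments of \citet{Benaim1999} and \citet{FR2010}. The freedom to choose the stepsizes allows a short direct proof.

\begin{lemma}\label{lem:reach}
There is a closed set $S\ni\xbar$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\bx\in S$, there is $\bg_{\bx}\in\partial_B h(\bx)$ such that $\bx+\alpha(\bnu-\bg_{\bx})\in S$ for all $\alpha\in(0,\overline\alpha]$ and $\bnu\in\supp\mu$.
\item[(ii)] We have $h(\bx)\ge h(\xbar)$ for all $\bx\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge1$ and $a=(\alpha_0,\dots,\alpha_{k-1})\in(0,\overline\alpha]^k$, let $S_a$ be the support of the law of $\bx_k$. Let $S$ be the closure of the union of all these sets. Along a Robbins--Monro sequence bounded by $\overline\alpha$, the iterates almost surely lie in $S$ and converge to $\xbar$. Hence $\xbar\in S$.

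\emph{(i)} The law of $\bx_k$ has a density, so $S_a\cap\G_h$ is dense in $S_a$. Let $\bx\in S_a\cap\G_h$ and $\bnu\in\supp\mu$. Since $\nabla h$ is continuous near $\bx$ and $\bnu_k$ is independent of $\bx_k$, we have $\bx+\alpha(\bnu-\nabla h(\bx))\in S_{(a,\alpha)}$. Any point of $S$ is a limit of such points $\bx$, and a subsequence of their gradients converges. This proves~(i).

\emph{(ii)} We first establish the following claim. For every compact set $K$ and every $\varepsilon>0$, if $N$ is large enough, then $N$ steps of size $1/N$ from any $\bx\in K$ end at a point $\bx'$ with
\begin{equation}\label{eq:block}
 \mathbb P\bigl\{h(\bx')\le h(\bx)+\varepsilon,\ \|\bx'-\bx\|\le L+1\bigr\}\ge1-\varepsilon .
\end{equation}
Index the steps of this block from zero, and put $\bm m_j:=N^{-1}\sum_{i<j}\bnu_i$. By Doob's inequality, $\max_{j\le N}\|\bm m_j\|\le N^{-1/4}$ with probability at least $1-N^{-1/2}\,\mathbb E\|\bnu_0\|^2$. On this event, $\|\bx'-\bx\|\le L+1$. Suppose that, for infinitely many $N$, some run from $K$ obeys this noise bound and raises $h$ by more than $\varepsilon$. Subtract $\bm m_j$ from its $j$th iterate, and interpolate these points linearly at the times $j/N$. The resulting curves on $[0,1]$ are $L$-Lipschitz. Their velocities are negative Clarke subgradients at points within $N^{-1/4}+L/N$ of the current position. By the Arzel\`a--Ascoli theorem and the convergence theorem for upper semicontinuous convex-valued inclusions \citep[Section~1.4]{AC1984}, a subsequence converges uniformly to a solution of $\dot\bx\in-\partial_C h(\bx)$. Along this solution $h$ rises by at least $\varepsilon$, contradicting the descent property. This proves~\eqref{eq:block}.

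Now suppose that~(ii) fails. Then there are a finite stepsize sequence $a$ of length $k$, a compact set $K_0$, and $\varepsilon\in(0,1)$ such that $\mathbb P\{\bx_k\in K_0\}>0$ and $h\le h(\xbar)-2\varepsilon$ on $K_0$. Extend $a$ by blocks $i=1,2,\dots$, where block $i$ consists of $N_i$ steps of size $1/N_i$. Choose $N_i\ge\max\{2^i,1/\overline\alpha\}$ so that~\eqref{eq:block} holds on $K_0+\overline{\B}_{i(L+1)}(\zero)$ with tolerance $2^{-i}\varepsilon$. The result is a Robbins--Monro sequence bounded by $\overline\alpha$. By the Markov property, with probability at least $(1-\varepsilon)\mathbb P\{\bx_k\in K_0\}>0$, we have $h\le h(\xbar)-\varepsilon$ at the end of every block. This contradicts almost sure convergence to $\xbar$.
\end{proof}

\begin{remark}\label{rem:flow}
Letting $\alpha_0\downarrow0$ shows that $\bx_0\in S$, so $h(\bx_0)\ge h(\xbar)$. Hence the exceptional set in~\eqref{eq:start} cannot be removed for all stepsizes at once. The compactness argument above also shows that, if the Clarke flow from $\bx_0$ is unique, then it stays in $S$ and never descends below $h(\xbar)$. The separation between the flow and the iterates in \citet[Theorem~2.3]{Li2026} is therefore tied to a choice of stepsizes, and it complements our results.
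\end{remark}

\subsection{The critical noise level}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(ii)]
Write $\rho:=\rho_*$ and $T:=(1-\rho^2)^{-1/2}$, so that $\supp\mu\supseteq\overline{\B}_{\rho L}(\zero)$. Suppose that $\xbar$ is not a local minimizer. Choose $\bq$ with $h(\bq)<h(\xbar)$ and $T^2\|\bq-\xbar\|\le\rho L\overline\alpha$. By Lemma~\ref{lem:reach}(ii), the number $w:=\dist(\bq,S)$ is positive, and
\begin{equation}\label{eq:wsmall}
 T^2w\le\rho L\overline\alpha .
\end{equation}

Let $\bx=\bq+t\bu\in S$, where $\|\bu\|=1$ and $t\ge w$. For $\alpha\in(0,\overline\alpha]$, Lemma~\ref{lem:reach}(i) gives
\begin{equation}\label{eq:ball}
 \overline{\B}_{\alpha\rho L}(\bx-\alpha\bg_{\bx})\subseteq S .
\end{equation}
Hence $\|t\bu-\alpha\bg_{\bx}\|\ge w+\alpha\rho L$. Squaring and using $\|\bg_{\bx}\|\le L$, we obtain
\begin{equation}\label{eq:slope}
 -\ip{\bg_{\bx}}{\bu}\ge\frac{\rho Lw}t-\frac1{2t}\Bigl(\frac{t^2-w^2}\alpha+\alpha(1-\rho^2)L^2\Bigr).
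\end{equation}
For $w<t\le Tw$, take $\alpha:=T\sqrt{t^2-w^2}/L$, which is at most $\overline\alpha$ by~\eqref{eq:wsmall}. Then~\eqref{eq:slope} becomes
\begin{equation}\label{eq:ridge}
 -\ip{\bg_{\bx}}{\bu}\ge L\,s_\rho(t/w).
\end{equation}

We next find a radial segment along which~\eqref{eq:ridge} can be integrated. Let $\bp=\bq+w\bu_0$ be a point of $S$ nearest to $\bq$. Letting $\alpha\downarrow0$ in~\eqref{eq:slope} at $\bp$ gives $\lambda:=-\ip{\bg_{\bp}}{\bu_0}\ge\rho L$. Since $\rho>1/\sqrt2$,
\[
 \|\bg_{\bp}+\lambda\bu_0\|\le L\sqrt{1-\rho^2}<\rho L .
\]
By~\eqref{eq:ball}, the point $\bp+\alpha\lambda\bu_0$ is interior to $S$ for every $\alpha\in(0,\overline\alpha]$. In view of~\eqref{eq:wsmall}, it follows that $\bq+t\bu_0$ is interior to $S$ for $w<t\le Tw$.

Fix $t_0\in(w,Tw)$. By compactness, the segment $\{\bq+t\bu:t_0\le t\le Tw\}$ lies in $S$ for all unit vectors $\bu$ near $\bu_0$. By Fubini's theorem, for almost every such $\bu$, almost every point $\bx$ of the segment belongs to $\G_h$, where $\bg_{\bx}=\nabla h(\bx)$. Integrate~\eqref{eq:ridge} along these segments, let $\bu\to\bu_0$, and then let $t_0\downarrow w$. This yields
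\[
 h(\bp)-h(\bq+Tw\bu_0)\ge Lw\,I(\rho)=Lw .
\]
Since $h$ is $L$-Lipschitz and $\bq+Tw\bu_0\in S$, we conclude that
\[
 h(\bq)\ge h(\bp)-Lw\ge h(\bq+Tw\bu_0)\ge h(\xbar),
\]
which contradicts the choice of $\bq$.
\end{proof}

\subsection{The shape of the support}

\begin{proof}[Proof of Theorem~\ref{thm:shape}, (c)$\Rightarrow$(a)]
Suppose that~(a) fails. As noted in Section~\ref{sec:unbounded}, the closed convex hull of $\supp\mu$ then contains $\be^\perp$ for some unit vector $\be$. We show that $\xbar$ is interior to $S$. By Lemma~\ref{lem:reach}(ii), this makes $\xbar$ a local minimizer, so~(c) fails. After a translation, assume that $\xbar=\zero$.

We first prove that $S+\be^\perp=S$. Let $\bx\in S$, $\bp\in\be^\perp$, and $j\ge1/\overline\alpha$. The point $j\bp$ is within distance $1$ of a finite convex combination $\sum_i\theta_i\bnu^i$, with $\theta_i>0$ and $\bnu^i\in\supp\mu$. Starting at $\bx$, apply Lemma~\ref{lem:reach}(i) successively with stepsizes $\theta_i/j$ and perturbations $\bnu^i$. We reach a point of $S$ within distance $(L+1)/j$ of $\bx+\bp$. Letting $j\to\infty$ gives $\bx+\bp\in S$.

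Because $\mu$ has a density and mean zero, there are $b>0$ and $\bnu^\pm\in\supp\mu$ with $\pm\ip{\be}{\bnu^\pm}\ge2b$. Replacing $\be$ by $-\be$ and exchanging $\bnu^\pm$ if necessary, assume that $\ip{\be}{\bg_{\zero}}\le0$. Steps from $\zero$ with perturbation $\bnu^+$, together with $S+\be^\perp=S$, show that $S$ contains the slab
\[
 \Sigma:=\{\bx:0<\ip{\be}{\bx}<b\overline\alpha\}.
\]
Some $\bx\in\Sigma\cap\G_h$ satisfies $\ip{\be}{\nabla h(\bx)}>-b$. Otherwise, integration along almost every line parallel to $\be$ and continuity would give $h(t\be)\le h(\zero)-bt$ for $0<t<b\overline\alpha$, contrary to Lemma~\ref{lem:reach}(ii).

At this point $\bx$, we have $\ip{\be}{\bnu^--\nabla h(\bx)}<-b$. As $\alpha$ ranges over $(0,\overline\alpha]$, the steps from $\bx$ with perturbation $\bnu^-$ therefore attain every value of $\ip{\be}{\cdot}$ in
\[
 \bigl(\ip{\be}{\bx}-b\overline\alpha,\ \ip{\be}{\bx}\bigr).
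\]
This open interval contains $0$. Since $S+\be^\perp=S$, the origin is interior to $S$.
\end{proof}

\section{Closing remarks}\label{sec:closing}

Without subdifferential regularity, the stochastic subgradient method can miss every local minimizer of a coercive semialgebraic function, for a whole ball of tilts. In the examples of Theorems~\ref{thm:main} and~\ref{thm:ratio}, neither restarting the method nor changing its stepsizes helps, unless the run begins in an arbitrarily small set with a very small step. The converse results say exactly which noise laws, and which radii of uniform noise, rule out attraction that holds for all stepsizes.

Two questions remain open. The construction that approaches $\rho_*$ needs a direction in which to go around the barrier, and we do not know the critical ratio in the plane. Also, Section~\ref{sec:converse} uses the freedom to vary the stepsizes. Our counterexamples apply to any one Robbins--Monro schedule, such as $\alpha_k=(k+1)^{-\gamma}$ with $\gamma\in(\frac12,1]$, but for a single fixed schedule we do not know whether still stronger noise is compatible with nonminimizing attraction.

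\end{document}
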